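# The Noise-Free Error Of The Piecewisely Linear Kernel Smoother Measures The Length Of A Closed Step Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

The local piecewisely linear kernel smoothing procedure of Qiu (2004) fits a plane in each of four quadrants around a point and, near a jump, keeps the fit with the smallest residual sum of squares. Its theory assumes that the jump location curve has one-sided tangent lines. In this paper, we ask which curves the procedure can actually preserve. We consider a plane with a constant jump on a bounded set, square windows, and a class of product kernels that includes Qiu's. Let $e(h)$ be the noise-free integrated squared error for a unit jump when the quadrants have side $h$. For every Jordan curve, we prove that $\int_0^\infty e(h)h^{-2}\,dh$ lies between two constant multiples of the length of the curve, whether that length is finite or infinite. The constants depend only on the kernel. The lower bound holds for every bounded measurable set, with perimeter in place of length. We also show that, for $0<\gamma<1$, the noise-free error is $O(h^\gamma)$ for exactly the same sets as that of the conventional local linear smoother.

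**Key Words:** Fractal edge; Jump location curves; Jump-preserving surface estimation; Kuwahara filter; Perimeter; Rectifiable curve; Traveling salesman theorem.

## 1 Introduction

We study how well a jump can be preserved when the curve along which it occurs is not assumed to be smooth. Rough curves are common in applications. The data example of Qiu (2004), for instance, has its jumps along a coastline.

Consider the regression model
$$z_{ij}=f(i/n,j/n)+\epsilon_{ij},\qquad f(x,y)=\beta_0+\beta_1x+\beta_2y+J\chi(x,y), \tag{1.1}$$
where the errors are i.i.d. with mean 0 and finite variance, $J\ne0$, and $\chi$ is the indicator of a bounded measurable set $E$. The boundary of $E$ forms the jump location curves (JLCs).

The piecewisely linear kernel (PLK) procedure fits a plane by weighted least squares in each quadrant of a window. It averages the four fitted values when their range is below a threshold $u_n$. Otherwise it uses the quadrant with the smallest residual sum of squares (RSS). The justification is that a JLC with one-sided tangent lines leaves some quadrant uncut. It is natural to ask the converse question: *if choosing a quadrant removes the blur, what must the JLC look like?*

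Let $J^2e(h)$ be the integrated squared error that remains after the noise has been averaged out, when the quadrants have side $h$. We call $e(h)$ the *edge error*. Our main result is that, if $E$ is the interior of any Jordan curve $\Gamma$, then
$$c\ \mathrm{length}(\Gamma)\ \le\ \int_0^\infty \frac{e(h)}{h^2}\,dh\ \le\ C\ \mathrm{length}(\Gamma). \tag{1.2}$$
The kernel must satisfy condition (2.1) below. Throughout, $c$ and $C$ denote positive constants that depend only on the kernel.

For a smooth JLC, the edge error $e_{LK}(h)$ of the conventional local linear kernel (LK) smoother is of order $h\cdot\mathrm{length}(\Gamma)$. Each halving of the bandwidth then contributes a fixed multiple of the length to the corresponding integral, which diverges. By (1.2), the PLK procedure pays this amount only once over all bandwidths, and it cannot pay less.

In the literature, selection among one-sided fits goes back to Kuwahara *et al.* (1976) and Nagao and Matsuyama (1979) for images, and to McDonald and Owen (1986) and Hall and Titterington (1992) for curves. Qiu (2004) and Gijbels, Lambert and Qiu (2006) studied consistency of surface estimators of this kind under tangent conditions on the JLCs. Worst-case rates for median, Yaroslavsky and non-local means filters were obtained by Arias-Castro and Donoho (2009) and Arias-Castro, Salmon and Willett (2012). These works begin with a regularity class and derive an error bound. We know of no earlier two-sided bound for each individual curve, or of a converse theorem, for a quadrant-selecting smoother.

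The closest results are in geometric measure theory. The traveling salesman theorem of Jones (1990) expresses length through squared deviations from lines at all scales. Jaye, Tolsa and Villa (2021) characterized the tangent points of a Jordan curve, up to zero length, by a square function that compares its two sides with half-planes. Bourgain, Brezis and Mironescu (2001), Dávila (2002) and Ambrosio *et al.* (2016) recovered total variation or perimeter from small-scale oscillations, quantities that behave like $e_{LK}$.

Compared with these criteria, the edge error detects much less. It vanishes on the region below the graph of any monotone function, however far that graph is from a line. In addition, the local linear weights change sign, so a fit can be exact when its quadrant is cut. The lower bound in (1.2) has to overcome both facts. One tool is borrowed from Cheeger, Kleiner and Naor (2011): perimeter controls non-monotonicity along lines, summed over scales, and nearly monotone sets are nearly half-spaces. Our upper bound is a statement about granulometry in the sense of Matheron (1975). It uses an Euler characteristic count, a device that also appears in numerical granulometry (Normand 2019).

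The article is organized as follows. Section 2 defines the edge error. Section 3 describes the results, and Section 4 gives examples. Section 5 contains some remarks. The theorems and their proofs are in Appendix A.

## 2 The Edge Error Of The Procedure

For a point $p=(x,y)$ and signs $s=(s_1,s_2)$, let
$$Q_s(p,h)=\{p+h(s_1u,s_2v):0<u,v<1\}.$$
In Qiu's notation, $h_n=p_n=2h$. The weight in each quadrant is $w(u)w(v)$. With $m_k=\int_0^1u^kw(u)\,du$, we assume that
$$w\text{ is a polynomial, positive on }[0,1],\qquad m_0=1,\qquad m_2+m_1^2\ne m_1. \tag{2.1}$$
The uniform kernel satisfies (2.1). So does Qiu's kernel, for which $w(u)\propto1-u^2/4$, $m_1=21/44$ and $m_2=17/55$.

Fit a plane to $\chi$ on $Q_s(p,h)$ by weighted least squares. Let $a_s(p,h)$ be its value at $p$, and let $R_s(p,h)$ be the weighted mean squared residual. The normal equations give
$$a_s(p,h)=\int_0^1\!\!\int_0^1K^*(u,v)\,\chi(p+h(s_1u,s_2v))\,du\,dv,$$
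$$K^*(u,v)=w(u)w(v)\left\{1+\frac{m_1(2m_1-u-v)}{m_2-m_1^2}\right\}. \tag{2.2}$$
Call $s$ a *minimizer* at $(p,h)$ if $R_s(p,h)$ is the smallest of the four residuals. Let $\ell_-(p,h)$ and $\ell_+(p,h)$ be the smallest and largest values of $(a_s(p,h)-\chi(p))^2$ among the minimizers, and put
$$e_\pm(h)=\int_{\mathbb R^2}\ell_\pm(p,h)\,dp .$$
The edge error $e$ may be any measurable function with $e_-\le e\le e_+$. Thus it does not matter which of several tied quadrants is chosen.

The conventional fit is a weighted mean over the whole window. Its error at $p$ is comparable to the fraction of the window on which $\chi\ne\chi(p)$. By (2.2), $|a_s-\chi(p)|$ is at most $C$ times that fraction. With $W(z)=\int|\chi(p+z)-\chi(p)|\,dp$, it follows that
$$e(h)\le Ce_{LK}(h),\qquad e_{LK}(h)\le Ch^{-2}\int_{(-h,h)^2}W(z)\,dz\le C|E|. \tag{2.3}$$

The edge error is the large-sample error of the PLK procedure at a fixed bandwidth. Suppose that $\partial E$ has area zero, $E+[-2h,2h]^2$ lies in the design square, the errors have a density, and the thresholds $u_n$ are nonrandom and tend to 0. After the plane in (1.1) is subtracted, the four estimators converge in mean square to $Ja_s$, with bounded second moments. Their normalized RSS values converge in probability to $\mathrm{Var}(\epsilon_{11})+J^2R_s$. Exact ties have probability zero, and the averaging step changes the selected value by at most $u_n$. By Fatou's lemma, every limit point of the mean integrated squared error over $[h,1-h]^2$ therefore lies between $J^2e_-(h)$ and $J^2e_+(h)$.

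## 3 Edge Error And Length

Let $E$ be any bounded measurable set, and assume (2.1). The perimeter $\mathrm{Per}(E)$ is the total variation of the distributional gradient of $\chi$. Let $\Gamma$ be any compact connected set of diameter $d>0$ that contains $\partial E$. When there are several JLCs, we may join them by line segments. The length of $\Gamma$ is its one-dimensional Hausdorff measure, and $V(h)$ is the area of its $h$-neighborhood.

Theorems A.1 and A.4 give
$$c\,\mathrm{Per}(E)\le\int_0^\infty\frac{e(h)}{h^2}\,dh\le C\,\mathrm{length}(\Gamma), \tag{3.1}$$
and (1.2) follows from this. Finite length is therefore enough for jump preservation, however many singular points the JLC has, and it implies $e(h)=o(h)$. Conversely, if the integral is finite for a Jordan curve, then the curve is rectifiable. In this sense Qiu's tangent condition is necessary at almost every point of the curve.

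For rougher sets, choosing a quadrant cannot improve the exponent of the error. For every $0<\gamma<1$,
$$e(h)=O(h^\gamma)\quad\text{if and only if}\quad e_{LK}(h)=O(h^\gamma),\qquad h\to0. \tag{3.2}$$
The gain that remains is described by the following bounds, which hold uniformly for $1/2\le\alpha<1$:
$$c(1-\alpha)\int_0^\infty\frac{e_{LK}(h)}{h^{1+\alpha}}\,dh\ \le\ \int_0^\infty\frac{e(h)}{h^{1+\alpha}}\,dh\ \le\ C(1-\alpha)\int_0^d\frac{V(h)}{h^{1+\alpha}}\,dh. \tag{3.3}$$

The idea of the lower bounds is that a long closed curve must often reverse its horizontal or vertical direction. A pronounced reversal biases the selected fit. A very shallow reversal causes only a small bias in the quadrants on the correct side of the JLC. Near its tip, however, the RSS rule selects a quadrant on the wrong side. The resulting error is proportional to the area of the tip, which is the order needed in (3.1).

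## 4 Examples

### 4.1 A square

Let $E$ be a unit square with sides parallel to the axes. For $h\le1/2$, almost every point has an uncut quadrant, so $e(h)=0$. The whole integral in (1.2) comes from larger bandwidths. Hence length cannot be recovered from a limit of $e(h)/h$, and an integral over bandwidths is needed.

### 4.2 Snowflake curves

Let $\Gamma$ be a Jordan curve for which $V(h)$ is of exact order $h^{2-D}$, where $1<D<3/2$. Suppose that $E$ and its complement each fill at least a fraction $\nu>0$ of every square of side at most $d$ centered on $\Gamma$. The von Koch snowflake is an example. Then $c\nu^2V(h)\le e_{LK}(h)\le CV(h)$ for $h\le d$.

Let $\alpha\uparrow2-D$ in (3.3). The integral of $e_{LK}$ diverges, and its mass concentrates at $h=0$. Therefore
$$\limsup_{h\to0}\frac{e(h)}{e_{LK}(h)}\ge c(D-1),\qquad \liminf_{h\to0}\frac{e(h)}{e_{LK}(h)}\le C\nu^{-2}(D-1).$$
In this sense, the fraction of the conventional blur that survives on a coastline of dimension $D$ is of order $D-1$.

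## 5 Concluding Remarks

We have shown that, for a step along a Jordan curve, the edge error of the PLK procedure determines the length of the curve up to constant factors. Qiu's uncut-quadrant argument thus extends, in an integrated form, to exactly the rectifiable Jordan curves.

The results concern the surfaces (1.1) and the error that remains at fixed bandwidths. They do not describe selection errors caused by noise when $h$ shrinks with $n$. The constant in the lower bound comes from a compactness argument and is not explicit. Curved surface pieces, and kernels outside (2.1), require further work.

## Appendix

## A Some Properties Of The Edge Error

Condition (2.1) is assumed throughout. We call $\chi(p)$ the *color* of $p$. The coordinate vectors are $\mathbf e_1,\mathbf e_2$, and $B_r$ denotes $(-r,r)^2$, or $(-r,r)$ on the line. Squares and rectangles have sides parallel to the axes.

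We begin with the upper bounds. Let $F_\Gamma(h)$ be the area of the set of points that lie on $\Gamma$ or whose four quadrants of side $h$ all meet $\Gamma$. At any other point, the smallest residual is zero and every minimizer gives the exact value. Hence $e\le CF_\Gamma$.

**Theorem A.1** Let $\Gamma$ be compact and connected, with diameter $d>0$, and let $1/2\le\alpha<1$. Then
$$\int_0^\infty\frac{F_\Gamma(h)}{h^2}\,dh\le C\,\mathrm{length}(\Gamma),\qquad \int_0^\infty\frac{F_\Gamma(h)}{h^{1+\alpha}}\,dh\le C(1-\alpha)\int_0^d\frac{V(h)}{h^{1+\alpha}}\,dh.$$

**Proof** A maximal $h$-separated subset of $\Gamma$ shows that $V(4h)\le CV(h)$. By connectedness, it also shows that $V(h)\le Ch\,\mathrm{length}(\Gamma)$ for $h\le d/4$.

Fix $\delta\le d/4$. Let $\Pi$ be the union of the closed squares of the grid $\delta\mathbb Z^2$ that meet $\Gamma$. It is connected and contains $\Gamma$ in its interior. Call an open rectangle *free* if it misses $\Pi$. Let $F(h)$ be the area of the set of points with no free quadrant of side $h$. Then $F_\Gamma\le F$ and $F(\delta)\le V(3\delta)$.

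Let $a,b$ be positive multiples of $\delta$. Project the part of $\Pi$ in the strip $\mathbb R\times(y,y+b)$ onto the $x$-axis. Call the bounded components of the complement of this projection *gaps*. Let $N(a,b)$ be the integral over $y$ of the number of gaps of length at least $a$. Define $N'(a,b)$ in the same way with the axes exchanged.

These functions are nonincreasing in $a$. We show that they are also nonincreasing in $b$. The number $N(a,b)/\delta$ is the total number of gaps in the rows of the connected grid set $\Pi+[0,a-\delta]\times[0,b]$. Regard its rows $P_j$ as finite unions of closed intervals, and write $k(\cdot)$ for the number of components. Increasing $b$ by $\delta$ replaces the rows by $P_j\cup P_{j+1}$, and
$$\sum_jk(P_j\cup P_{j+1})=2\sum_jk(P_j)-\sum_jk(P_j\cap P_{j+1})\le\sum_jk(P_j)+1.$$
The inequality holds because the components of the rows and of their intersections are the vertices and edges of a connected graph. The number of nonempty rows increases by one, so the number of gaps does not increase.

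Now let $h$ be a multiple of $\delta$. Suppose that $p$ has a free quadrant of side $h$ but none of side $2h$. Extend that quadrant horizontally to a maximal free rectangle. If its width is less than $4h$, then $p$ lies on the top or bottom side of a rectangle counted by $N(h,h)-N(4h,h)$.

Otherwise, $p$ is a vertex of a free $2h\times h$ rectangle. Extend this rectangle vertically. Its height stays below $4h$, since otherwise $p$ would have a free quadrant of side $2h$. So $p$ lies on a vertical side of a rectangle counted by $N'(h,2h)-N'(4h,2h)$.

In each case there are two sides, each of length less than $4h$. With $\bar N(h)=N(h,h)+N'(h,h)$, monotonicity gives
$$F(2h)-F(h)\le8h\{\bar N(h)-\bar N(4h)\}. \tag{A.1}$$
We have $\bar N(h)=0$ for $h\ge2d$. Also $\bar N(h)\le2V(4h)/h$, because the initial segment of length $h$ of each counted gap lies within $4h$ of $\Gamma$.

Put $h_i=2^i\delta$. For $1/2\le\alpha\le1$, (A.1) and summation by parts give
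$$\begin{aligned}\int_\delta^\infty\frac{F(h)}{h^{1+\alpha}}\,dh&\le CF(\delta)\delta^{-\alpha}+C\sum_{i\ge0}h_i^{1-\alpha}\{\bar N(h_i)-\bar N(h_{i+2})\}\\&\le CV(\delta)\delta^{-\alpha}+C(1-4^{\alpha-1})\sum_{h_i<2d}V(h_i)h_i^{-\alpha}.\end{aligned}$$
For $\alpha=1$, the last term vanishes and the first is at most $C\,\mathrm{length}(\Gamma)$. For $\alpha<1$, the last sum is at most $C\int_0^dV(h)h^{-1-\alpha}dh$. If this integral is finite, then $V(\delta)\delta^{-\alpha}\to0$. Letting $\delta\to0$ completes the proof.

Since $F_\Gamma$ is nondecreasing, Theorem A.1 also shows that $e(h)=o(h)$ when $\Gamma$ has finite length.

For the lower bounds, we first relate residuals to areas. Let $\mu_s$ be the fraction of $Q_s$ occupied by its rarer color. Then
$$c\mu_s\le R_s\le C\mu_s. \tag{A.2}$$
The upper bound follows by fitting a constant. If $\mu_s$ is small, the fitted plane is uniformly within $C\mu_s\le1/2$ of the majority color, which gives the lower bound. For the remaining values of $\mu_s$, note that $R_s\to0$ forces $\mu_s\to0$, since a plane that is an $L^2$ limit of indicators is constant.

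It follows that there is a constant $0<\kappa<1$ with the following property.

> **Misfit rule.** Suppose that one quadrant at $(p,h)$ contains an area at most $m$ of the color of $p$, while all four contain an area greater than $m/\kappa$ of the other color. Then $\ell_-(p,h)\ge1/4$.

Indeed, by (A.2), the rarer color in a minimizer has area at most $Cm$. For small $\kappa$ this must be the color of $p$, and its fraction is at most $C\kappa$. So $a_s$ is within $1/2$ of the other color.

For a vector $z$, define the set of *alternation centers*
$$A_z=\{p:\chi(p-z)=\chi(p+z)\ne\chi(p)\}.$$
For any measurable set $E$, bounded or not, put
$$U(E)=\sum_{k=1}^2\int_1^2|A_{t\mathbf e_k}\cap B_1|\,dt,\qquad L_M(E)=\int_{1/M}^M\int_{B_M}\ell_-(p,h)\,dp\,dh.$$
The next theorem deals with the sign changes of $K^*$.

**Theorem A.2** Suppose that $L_M(E_j)\to0$ for every $M>1$. Then a subsequence converges in $L^1_{loc}$ to a set in which almost every point is the vertex of an infinite quadrant of its own color, up to a null set. Along this subsequence, $U(E_j)\to0$.

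**Proof** Pass to a subsequence on which the indicators $\chi_j$ converge weak-* to a function $g$, and $\ell_-\to0$ for almost every $(p,h)$. The quantities $a_s$ converge to those defined by (2.2) with $g$ in place of $\chi$. At a Lebesgue point with $0<g(p)<1$, all four limits lie strictly between 0 and 1 for small $h$, so $\ell_-$ cannot tend to zero there. Thus $g$ is the indicator of a set $E_0$, and the convergence holds in $L^1_{loc}$. We may assume that it also holds almost everywhere. From now on we work with $E_0$.

Let $S_i$ be the closed essential support of color $i$, and let $\Omega_i=\mathbb R^2\setminus S_{1-i}$. Passing to the limit, and using the continuity of $a_s$ and $R_s$ in $(p,h)$, we obtain
$$\text{for all }p\in S_i\text{ and }h>0,\text{ some minimizer has }a_s(p,h)=i. \tag{A.3}$$
In particular, $S_0\cap S_1$ contains no density point of either color, so it is null.

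Call an open square *pure* if it lies in $\Omega_0$ or $\Omega_1$. This is equivalent to having zero residual. By (A.3), a point of $S_0\cap S_1$ that is a vertex of one pure square is a vertex of pure squares of that size in both colors.

Call a segment a *wall* if it lies on the sides of two pure squares of opposite colors. Only countably many lines contain walls, because each wall divides some rectangle with rational vertices into its two colors.

Suppose that $q\in S_0$ is an interior point of a side of a pure square of color 1. Then $q$ is a vertex of a subsquare whose side equals the distance from $q$ to the farther end of that side. There is a pure square of color 0 of the same size at $q$, and it must lie outside the original square. Hence
$$\text{a wall joins }q\text{ to one end of that side.} \tag{A.4}$$

For $p\in\Omega_1$, let $H_s(p)$ be the supremum of the $h$ for which $Q_s(p,h)$ is pure. Let $Z_s$ be the Borel set of $p\in\Omega_1$ such that $H_s(p)<\infty$ and $a_s(p,h)=1$ along a sequence of $h$ strictly decreasing to $H_s(p)$. If all four $H_s(p)$ are finite, then applying (A.3) as $h\downarrow\max_sH_s(p)$ shows that $p$ belongs to some $Z_s$. By symmetry, it suffices to prove that $Z=Z_{(1,1)}$ is null.

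Let $p\in Z$ and $H=H_{(1,1)}(p)$. Rescale the maximal pure quadrant to $(0,1)^2$. Let $\mathcal C$ be the set of points of $S_0$ on its closed right and top sides. In $(0,1+t)^2$, color 0 has positive area and concentrates near $\mathcal C$ as $t\downarrow0$. Along a sequence of such $t$, the integral of $K^*(\cdot/(1+t))$ over this color is zero. We draw two conclusions:

(a) $\mathcal C$ is nonempty, and $K^*$ is neither strictly positive nor strictly negative throughout $\mathcal C$.

(b) The integral of $K^*$ over $\mathcal C$ with respect to arc length is zero.

For (b), divide the integral by $t$ and use dominated convergence. By (A.4), all but finitely many points of $\mathcal C$ are interior points of walls, next to which color 0 fills the added strip.

Put $\Psi(v)=\int_0^vK^*(1,u)\,du$. This is a polynomial, and
$$\Psi(1)=w(1)\frac{m_2-m_1}{m_2-m_1^2}<0.$$
The factor in braces in (2.2) decreases in $v$. Hence $K^*(1,1)<0$, and $\Psi(1)-\Psi(v)<0$ for $0\le v<1$. By (2.1), $K^*(1,0)=K^*(0,1)\ne0$.

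Suppose that $\mathcal C$ contains neither $(1,0)$ nor $(0,1)$. By (A.4), it consists of segments ending at $(1,1)$. Then (b) forces $\mathcal C=\{(1,1)\}$, contrary to (a). By symmetry between the axes, it remains to show that the Borel set
$$Z'=\{p\in Z:p+H\mathbf e_1\in S_0\}$$
is null. We show that it has countably many points on each horizontal line that contains no wall.

On such a line, (A.4) shows that $q=p+H\mathbf e_1$ is the right endpoint of the interval of $\Omega_1$ containing $p$. There are countably many possible $q$. Fix one, and let $\bar H$ be the supremum of the sides of pure squares of color 1 with lower right vertex $q$. By (A.4), the set $\{t\in(0,\bar H):q+t\mathbf e_2\in S_0\}$ is either all of $(0,\bar H)$ or has the form
$$(0,t_1]\cup[t_2,\bar H),\qquad 0\le t_1<t_2\le\bar H.$$
Discard the values $H=t_1,t_2,\bar H$. Discard also the countably many $H$ for which the top side lies on a line containing a wall. For the other values, the top side has no interior point in $\mathcal C$. So (b) is one of the equations
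$$\Psi(1)=0,\qquad\Psi(t_1/H)=0,\qquad\Psi(t_1/H)+\Psi(1)-\Psi(t_2/H)=0.$$
The first is false. The third is a polynomial equation in $1/H$ with nonzero constant term, so it has finitely many solutions. The second has finitely many solutions if $t_1>0$. If $t_1=0$ in the second case, then $\mathcal C\subset\{(1,0),(0,1)\}$, contrary to (a). Thus $Z$ is null.

The same argument applies to color 0. Finally, if $p$ has an infinite pure quadrant, then one of $p\pm t\mathbf e_k$ lies in its closure. Since $S_0\cap S_1$ is null, so is $A_{t\mathbf e_k}$. Hence $U(E_j)\to U(E_0)=0$, and the proof is complete.

Theorem A.2 is qualitative. To obtain a linear estimate, we measure alternation at all small spacings. For a measurable set $G\subset\mathbb R^k$, $k=1,2$, let
$$\sigma_k(G)=\int_{|z|\le100}|A_z\cap B_{50}|\,|z|^{-k-1/4}\,dz,$$
where $A_z$ is formed from $G$. The following lemma is an elementary Euclidean form of the stability principle of Cheeger, Kleiner and Naor (2011).

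**Lemma A.1** If $\sigma_k(G_j)$ is bounded, then a subsequence converges in $L^1(B_{50})$ to a set. If $\sigma_k(G_j)\to0$, then the limit agrees in $B_{50}$ with a half-space, the empty set or the whole space.

**Proof** The indicator of $A_z$ at $p$ is
$$\chi(p)-\chi(p)\chi(p-z)-\chi(p)\chi(p+z)+\chi(p-z)\chi(p+z).$$
Each product is a tensor product after a linear change of the variables $(p,z)$. So if $\chi_j\to g$ weak-*, these indicators converge weak-* to
$$\Phi(p,z)=g(p)\{1-g(p-z)\}\{1-g(p+z)\}+\{1-g(p)\}g(p-z)g(p+z).$$
The weighted integral of $\Phi$ is at most $\liminf\sigma_k(G_j)$. At a Lebesgue point with $0<g(p)<1$, the integral in $z$ diverges. Hence $g$ is an indicator on $B_{50}$, and the convergence there is strong.

If $\sigma_k(G_j)\to0$, then $\Phi=0$ almost everywhere in the domain of integration. Take two density points of one color in $B_{50}$, possibly equal. For every $p$ near their midpoint, both $p\pm z$ have that color for a set of $z$ of positive measure. So a neighborhood of the midpoint has that color almost everywhere. The density points of the two colors therefore form disjoint open convex sets, whose union has full measure. Separating them by a hyperplane completes the proof.

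Write $E^y$ and $E_x$ for the horizontal and vertical sections of $E$, and set
$$S(E)=\sigma_2(E)+\int_{-50}^{50}\sigma_1(E^y)\,dy+\int_{-50}^{50}\sigma_1(E_x)\,dx.$$
Let $\mu(E)$ be the area of the rarer color in $B_{50}$.

**Theorem A.3** For every $\varepsilon>0$ there is $M>1$, depending only on $\varepsilon$ and the kernel, such that every measurable set $E$ satisfies
$$U(E)\le ML_M(E)+\varepsilon\min\{S(E),\mu(E)\}.$$

**Proof** Suppose that $E_j$ violates the inequality with $M=j$, and write $U_j=U(E_j)$. Then $0<U_j\le8$, and
$$L_M(E_j)=o(U_j)\quad\text{for every fixed }M. \tag{A.5}$$
We pass to subsequences without changing notation. By Theorem A.2, $E_j\to E_0$ and $U_j\to0$. Thus $\min\{S(E_j),\mu(E_j)\}\to0$. By Lemma A.1, $E_0$ is a half-plane in $B_{50}$, or has only one color there.

Let $\mathcal K\subset B_{50}$ be a compact set that misses the boundary line. For $h$ in a fixed interval of small bandwidths and for large $j$, the misfit rule applies to every point of $\mathcal K$ at which $E_j$ and $E_0$ disagree. So (A.5) gives
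$$|(E_j\triangle E_0)\cap\mathcal K|=o(U_j). \tag{A.6}$$

We may assume that horizontal alternations contribute at least half of $U_j$. Suppose that the line is not horizontal. Then at most one point of a horizontal triple with spacing at least 1 is close to the line. Changing the color of that point alone cannot make the triple alternate. So every alternating triple contains a point of $E_j\triangle E_0$ at a fixed positive distance from the line, and (A.6) gives the contradiction $U_j=o(U_j)$. The same holds if there is no line, or if it is horizontal and misses the closure of $B_1$.

The line is therefore horizontal and meets that closure. Then $\mu(E_j)$ does not tend to zero, so
$$S(E_j)=O(U_j). \tag{A.7}$$
After a vertical shift of at most 1 and possibly a reflection, $E_0$ agrees with $\{y<0\}$ in $B_{49}$.

*Step 1: approximation by a subgraph.* For $|x|<20$, let $\varphi_j(x)$ be the smallest number in $[-1,1]$ that minimizes the length of disagreement between $E_j$ and $\{y<\varphi_j(x)\}$ on $\{x\}\times[-1,1]$. Let $b_j$ be the area of disagreement in $B_{20}$. We claim that
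$$b_j=o(U_j). \tag{A.8}$$

Call $(p,p+t\mathbf e_2)$, $t>0$, an *inversion* if its lower point has color 0 and its upper point has color 1. Let $I_r(t)$ be the area of the set of $p$ that give an inversion within $(-20,20)\times[-r,r]$.

If $\varphi_j(x)<y\le1$, then by minimality at least half of the vertical segment between these two heights has color 0. So the integral of $dy'/(y-y')$ over the color 0 part of that segment is at least $1/2$. A symmetric statement holds below $\varphi_j$. Integrating over the points of disagreement, and using (A.6) for $|y|>1$, we get
$$b_j\le2\int_0^2I_1(t)\,\frac{dt}t+o(U_j).$$

Fix $0<\delta<1/2$. An inversion with $t\ge\delta$ contains a point of $E_j\triangle E_0$ with $|y|\ge\delta/2$. Hence $I_2(t)=o(U_j)$, uniformly for $t\ge\delta$.

For smaller $t$, extend an inversion by one step upward, and separately by one step downward. Each extension gives an alternating triple or an inversion of spacing $2t$, and none of these arises twice. With $T_0(t)=|A_{t\mathbf e_2}\cap B_{49}|$, this shows that
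$$2I_r(t)\le T_0(t)+I_{r+t}(2t),\qquad r\le2.$$
Iterating until the spacing reaches $[\delta,2\delta)$ gives
$$I_1(t)\le\sum_{k\ge0:\,2^kt<\delta}2^{-k-1}T_0(2^kt)+(t/\delta)\,o(U_j).$$
Therefore
$$b_j\le2\int_0^\delta T_0(t)\,\frac{dt}t+o(U_j)\le2\delta^{1/4}S(E_j)+o(U_j).$$
Since $\delta$ is arbitrary, (A.7) gives (A.8).

*Step 2: a pattern that persists over many levels.* For $G\subset\mathbb R$, let $\tau(G)=\int_1^2|A_t\cap(-1,1)|\,dt$, so that $\tau\le2$. By (A.7), there is a constant $\Lambda$ such that
$$\int_{-2}^2\tau(E_j^y)\,dy\ge U_j/2,\qquad\int_{-49}^{49}\sigma_1(E_j^y)\,dy\le\Lambda U_j/4.$$
Let $\mathcal G$ be the class of sets with $0<\sigma_1\le\Lambda\tau$. The levels $y\in(-2,2)$ with $E_j^y\in\mathcal G$ contribute at least $U_j/4$ to the first integral. So they have measure at least $U_j/8$. By Lemma A.1, $\mathcal G$ is precompact in $L^1(-50,50)$.

For $r<1$, call $x$ *$r$-isolated* in $G$ if its own color has length at most $r/2$ in $(x-r,x+r)$. Such a point belongs to $A_t$ for at least half of the $t\in(0,r)$. Hence
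$$|\{x\in(-50,50):x\text{ is }r\text{-isolated}\}|\le2r^{1/4}\sigma_1(G). \tag{A.9}$$

We show that $\inf_{\mathcal G}\tau>0$. Otherwise, some sequence in $\mathcal G$ has $\sigma_1\to0$ and converges to a half-line or to a single color. By the argument about triples used above, $\tau$ is at most three times the length of disagreement with the limit in $(-3,3)$, counting only points at distance at least $1/3$ from the endpoint. For any fixed $r<1/3$, these points are eventually $r$-isolated. Then (A.9) gives $0<\tau\le6\Lambda r^{1/4}\tau$, which is impossible for small $r$.

Every set in the compact closure of $\mathcal G$ thus has $\tau>0$. By the density theorem, it has three disjoint intervals $J_1,J_2,J_3\subset(-3,3)$, in this order and of a common length $\lambda$, in which alternating colors fill more than $5/6$ of the length. This condition is open in $L^1$. By a finite covering, one choice of intervals and colors works, along a subsequence, on a set $Y_j$ of levels whose measure is at least a fixed multiple of $U_j$. We may assume that the colors are $0,1,0$, after exchanging the colors and reflecting vertically if necessary.

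Remove from $Y_j$ the levels with $|y|>\lambda/10$. Remove also those at which $E_j^y$ and $\{\varphi_j>y\}$ disagree on a length greater than $(b_j/U_j)^{1/2}$ in $(-20,20)$. By (A.6), (A.8) and Markov's inequality, the removed levels have measure $o(U_j)$.

Hence $|Y_j|\ge3\eta_j$, where $\eta_j$ is a fixed positive multiple of $U_j$. Choose $y_0\in Y_j$ and $y_1>y_0$, depending on $j$, so that $Y_j$ has measure at least $\eta_j$ in $(y_0,y_1)$ and at least $\eta_j$ above $y_1$.

*Step 3: two nearly empty columns.* Along a subsequence, the sections $E_j^{y_0}$ converge in $L^1$. The sets $\{\varphi_j>y_0\}$ have the same limit in $(-20,20)$. This limit has density points $q_1$ and $q_3$ of color 0 in the middle thirds of $J_1$ and $J_3$. So, for any sufficiently small fixed $r$ and all large $j$,
$$|\{\varphi_j>y\}\cap(q_i-2r,q_i+2r)|\le r/4,\qquad y\ge y_0,\quad i=1,3.$$

Consider a level $y\in(y_0,20)$ at which the length of disagreement with the subgraph is at most $r/4$. At this level, every point of color 1 within $r$ of $q_1$ or $q_3$ is $r$-isolated. The other levels have measure at most $4b_j/r$. By (A.9), the area of color 1 in the two columns $(q_i-r,q_i+r)\times(y_0,20)$ is at most $\Lambda r^{1/4}U_j/2+16b_j$.

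Put $\theta=\kappa\lambda/20$. Fix $r<1$ so small that this area is at most $\theta\eta_j$ for all large $j$.

*Step 4: the tip is misfitted.* The area of color 1 in $(q_1,q_3)\times(y_1,20)$ is at least $5\lambda\eta_j/6$. Choose $y_2>y_1$ so that the set $P$ of points of color 1 in $(q_1,q_3)\times(y_2,20)$ has area $\theta\eta_j$. By (A.6), all of $P$ except an area $o(U_j)$ lies below height $\lambda/10$.

Let $p=(x,y)\in P$ lie below that height. Suppose that $x\ge(q_1+q_3)/2$; the other case is symmetric. Take
$$x-q_1<h<x-q_1+r,$$
so that $5\lambda/6\le h\le7$. The quadrants at $(p,h)$ have the following properties.

- Every point of color 1 in the upper left quadrant lies in $P$ or in the column at $q_1$. So this color has area at most $2\theta\eta_j$ there.
- Both lower quadrants span the levels $(y_0,y_1)$, since $y-y_0\le\lambda/5$. The lower left quadrant spans the right third of $J_1$. The lower right quadrant spans the left third of $J_3$ if $x$ is to the left of $J_3$. Otherwise $h>\lambda$, and it spans the right third. So each contains an area of color 0 of at least $\lambda\eta_j/6>2\theta\eta_j/\kappa$.
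- In both upper quadrants, the area of color 0 is bounded away from zero, because $E_j\to E_0$.

For large $j$, the misfit rule gives $\ell_-(p,h)\ge1/4$. Integrating over $p$ and $h$, we obtain $L_M(E_j)\ge r\{\theta\eta_j-o(U_j)\}/4$ for a fixed $M$. This contradicts (A.5) and completes the proof.

Summing Theorem A.3 over locations and scales gives the lower bounds.

**Theorem A.4** Let $E$ be bounded and measurable. Then

(i) the equivalence (3.2) holds for $0<\gamma<1$;

(ii) the first inequality in (3.3) holds for $1/2\le\alpha<1$;

(iii) $\mathrm{Per}(E)\le C\int_0^\infty e(h)h^{-2}\,dh$;

(iv) if $E$ is the interior of a Jordan curve, then (1.2) holds.

**Proof** Let $T(z)=|A_z|$. For three colors $a,b,b'$, the quantity $|a-b|+|a-b'|-|b-b'|$ equals 2 if $b=b'\ne a$, and equals 0 otherwise. Hence
$$T(z)=W(z)-\tfrac12W(2z). \tag{A.10}$$

Put $\bar W(\rho)=\sum_k\int_1^2W(\rho t\mathbf e_k)\,dt$. The function $W$ is even and subadditive. For $0\le u\le\rho/2$, average the inequality $W(u\mathbf e_k)\le W((u+v)\mathbf e_k)+W(v\mathbf e_k)$ over $\rho<v<3\rho/2$. Using subadditivity once more, we find
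$$W(z)\le C\bar W(\rho),\qquad|z|\le150\rho. \tag{A.11}$$

Apply Theorem A.3 to $(E-p)/\rho$ and integrate over $p\in\mathbb R^2$. Since $\mu(E)\le C\int_{B_{50}}\int_{B_{50}}|\chi(q)-\chi(q')|\,dq\,dq'$, (A.10) and (A.11) yield
$$\bar W(\rho)-\tfrac12\bar W(2\rho)\le M^3\int_{1/M}^Me(\rho h)\,dh+C_1\varepsilon\min\{\bar W(\rho),\bar S(\rho)\}. \tag{A.12}$$
Here $C_1$ is an absolute constant, and
$$\bar S(\rho)=\int_{|z|\le100}\frac{T(\rho z)}{|z|^{9/4}}\,dz+\sum_k\int_0^{100}\frac{T(\rho t\mathbf e_k)}{t^{5/4}}\,dt.$$

(i) One direction is (2.3). For the other, suppose that $e(h)=O(h^\gamma)$. Since $e$ is bounded, this bound holds on all of $(0,\infty)$. Choose $\varepsilon$ with $2^{\gamma-1}+C_1\varepsilon<1$. Divide (A.12) by $\rho^\gamma$ and take the supremum over $\rho\ge r$. The supremum of $\bar W(\rho)\rho^{-\gamma}$ over this range is finite because $\bar W$ is bounded, and we obtain a bound for it that does not depend on $r$. Thus $\bar W(\rho)=O(\rho^\gamma)$. Now (2.3) and (A.11) give $e_{LK}(h)=O(h^\gamma)$.

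(ii) We may assume that $\mathcal E_\alpha=\int_0^\infty e(h)h^{-1-\alpha}\,dh$ is finite. First choose $\varepsilon$ with $2^{\alpha-1}+C_1\varepsilon<1$. Integrating (A.12) against $\rho^{-1-\alpha}$ over $(r,\infty)$ gives
$$(1-2^{\alpha-1}-C_1\varepsilon)\int_r^\infty\bar W(\rho)\rho^{-1-\alpha}\,d\rho\le M^5\mathcal E_\alpha.$$
Let $r\to0$. By (A.10), the quantity
$$X_\alpha=\sum_k\int_0^\infty\frac{T(t\mathbf e_k)}{t^{1+\alpha}}\,dt=(1-2^{\alpha-1})\sum_k\int_0^\infty\frac{W(t\mathbf e_k)}{t^{1+\alpha}}\,dt$$
is finite. Since $W(z)\le W(z_1\mathbf e_1)+W(z_2\mathbf e_2)$, we also have
$$\int_{\mathbb R^2}\frac{T(z)}{|z|^{2+\alpha}}\,dz=(1-2^{\alpha-1})\int_{\mathbb R^2}\frac{W(z)}{|z|^{2+\alpha}}\,dz\le CX_\alpha. \tag{A.13}$$
Because $\alpha-1/4\ge1/4$, changing the order of integration gives $\int_0^\infty\bar S(\rho)\rho^{-1-\alpha}\,d\rho\le C_2X_\alpha$, with $C_2$ independent of $\alpha$.

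Now use (A.12) again, with $\varepsilon=1/(2C_1C_2)$ and with $\bar S$ in the minimum. The integral of its left side against $\rho^{-1-\alpha}$ is $X_\alpha\int_1^2t^\alpha dt\ge X_\alpha$. So $X_\alpha\le M^5\mathcal E_\alpha+X_\alpha/2$. This $M$ does not depend on $\alpha$, and hence
$$X_\alpha\le C\mathcal E_\alpha. \tag{A.14}$$
By (2.3), $\int_0^\infty e_{LK}(h)h^{-1-\alpha}\,dh\le C\int W(z)|z|^{-2-\alpha}\,dz$. Since $1-2^{\alpha-1}\ge(1-\alpha)/2$, (A.13) and (A.14) prove (ii).

(iii) Assume that $\mathcal E_1<\infty$. Since $e$ is bounded, $\mathcal E_\alpha\to\mathcal E_1$ as $\alpha\uparrow1$. As $t\downarrow0$, the ratio $W(t\mathbf e_k)/t$ tends to the total variation, finite or infinite, of the $k$th partial derivative of $\chi$. This is the difference-quotient characterization of bounded variation (see Ambrosio, Fusco and Pallara 2000, Chapter 3). The probability measures $(1-\alpha)t^{-\alpha}dt$ on $(0,1)$ concentrate at 0 as $\alpha\uparrow1$. Therefore $\liminf X_\alpha\ge\mathrm{Per}(E)/2$, and (A.14) proves (iii).

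(iv) By (iii) and Theorem A.1, it suffices to check that $\mathrm{length}(\Gamma)\le\mathrm{Per}(E)$. Take finitely many disjoint closed subarcs of $\Gamma$. By the Schoenflies theorem, $\Gamma$ is the image of a circle under a homeomorphism of the plane. So the subarcs can be thickened to disjoint closed topological rectangles. Each has one long side in $E$, the other in the exterior of $\Gamma$, and arbitrarily small short sides at the ends of its subarc.

A line that is perpendicular to the chord of a subarc and separates the short sides contains a segment of the rectangle joining the long sides. On that segment, $\chi$ has essential variation at least 1. Integrating over such lines shows that the perimeter within the rectangle is at least the chord length, up to an arbitrarily small loss. Summing over the subarcs and taking the supremum completes the proof.

Theorems A.1 and A.4 together establish (1.2) and (3.1)–(3.3).
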